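\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}

\title{Nonlinear Stochastic Gradient Descent Beyond the $t^{-1/2}$ Rate:\\ Optimal High-probability Guarantees for Unknown Heavy-tailed Noise}
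\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For smooth non-convex costs and symmetric heavy-tailed noise, Armacki et al.\ showed that nonlinear SGD reduces the squared gradient norm at the high-probability rate $\widetilde{\cO}(t^{-1/4})$, later improved to $\widetilde{\cO}(t^{-1/2})$. We show that the exponent $1/2$ can be exceeded in the same noise model, and we determine by how much. Let $\omega(s)$ be the largest squared Hellinger distance between the density of a noise coordinate and its shifts of size at most $s$, and let $s_t$ solve $ts^2\omega(s)=1$. We give a single method, with a black-box nonlinearity and no knowledge of the noise, horizon or confidence level, that has the following rates after $t$ oracle calls: $\cO(t^{-1/2})$ for every symmetric noise, $\cO(s_t^2)$ under a regularity condition on $\omega$, and $\widetilde{\cO}(s_t^2)$ for every symmetric unimodal density. A density with a jump gives $t^{-2/3}$, while cusps and poles give all other exponents in $(1/2,1)$. No moments are needed. We prove a matching lower bound $\Omega(s_t^2)$ in high dimension, for each fixed noise density with a H\"older modulus and for all randomized methods, including those that know the density. The faster rates extend to non-symmetric noise, such as centred Pareto noise.
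\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{eq:problem}
\min_{\bx\in\R^d} f(\bx),
\end{equation}
where $f$ is smooth and possibly non-convex. The cost is accessed through an oracle, which answers the $t$-th query $\bx^{(t)}$ with $\nabla f(\bx^{(t)})+\bz^{(t)}$. Progress after $t$ oracle calls is measured by
\[
X_t\triangleq\min_{k\in[t]}\|\nabla f(\bx^{(k)})\|^2 .
\]
When the noise $\bz^{(t)}$ has heavy tails, it is common to pass the stochastic gradient through a bounded map, such as sign, clipping or normalization. \citet{source} analysed all of these maps at once. Their Theorem~1 gives $X_t=\widetilde{\cO}(t^{-1/4})$ with high probability, for independent, identically distributed (i.i.d.) noise with a symmetric density that is positive near zero. \citet{sharp} sharpened this to $X_t=\cO(\log(t/\beta)/\sqrt t)$ with probability $1-\beta$, which is the best guarantee we know of for this setting.

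The exponent $1/2$ agrees with the lower bound of \citet{arjevani}. That bound, however, uses an oracle whose noise is tailored to the query. When the noise has one fixed law, its shape can be learned and exploited. If the density has a jump, for instance, a shift of size $s$ can be detected from about $1/s$ samples rather than $1/s^2$. This paper finds the rate that such features permit in \eqref{eq:problem}, and attains it without being told the noise.

\begin{table}[t]
\caption{High-probability bounds on $X_t$. In our rows the noise is i.i.d., and the bounds hold once $t$ exceeds a polynomial in $\log(d/\beta)$. The modulus $\omega$ and the scale $s_t$ are defined in Section~\ref{subsec:prelim}. The lower bound is for $d\ge t^3$.}
\label{tab:comp}
\centering\small
\begin{tabular}{lll}
\toprule
Work & Noise & Rate\\
\midrule
\citet{nguyen} & unbiased, bounded $p$-th moment & $\widetilde{\cO}(t^{-2(p-1)/(3p-2)})$\\
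\citet{source} & symmetric density, positive near zero & $\widetilde{\cO}(t^{-1/4})$\\
\citet{sharp} & as above, may depend on the state & $\cO(t^{-1/2}\log(t/\beta))$\\
\midrule
Theorem~\ref{thm:upper} & symmetric & $\cO(t^{-1/2})$\\
 & symmetric, regular modulus & $\cO(s_t^2)$\\
 & \quad with $\omega(s)\asymp s^\gamma$, $\gamma\in(0,2]$ & $\cO(t^{-2/(2+\gamma)})$\\
 & symmetric, unimodal & $\widetilde{\cO}(s_t^2)$\\
Theorem~\ref{thm:lower} & any density with a H\"older modulus & $\Omega(s_t^2)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Literature Review.} Nonlinear recursions under symmetric noise go back to \citet{polyak}. The black-box class used in the works above was studied for strongly convex costs by \citet{jakovetic}. \citet{ldp} obtain the non-convex rate $\widetilde{\cO}(t^{-1/2})$ in expectation, and \citet{tails} study tail decay at a fixed error level. For convex costs, \citet{puchkin} use medians of mini-batches to recover light-tailed rates. Under a bounded $p$-th moment, clipping gives the rate of \citet{nguyen} shown in Table~\ref{tab:comp}.

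Our method draws on several earlier ideas. \citet{oblivious} estimate the gradient once, at the initial point, and then follow it by iteratively refined estimates of the shift between two samples. We use the same decomposition. The role of the Hellinger distance in estimation, and of tests between convex sets of laws, is due to \citet{lecam}. Fast estimation rates for singular densities are classical \citep{ibragimov}, and our window test is the mode estimator of \citet{chernoff}. Location estimation with an unknown symmetric density is studied by \citet{stone}, \citet{gupta}, \citet{compton} and \citet{wang}. Of these, \citet{compton} is closest to our statistical arguments, as it also captures Hellinger distances through interval counts. They show that no estimator attains the two-point Hellinger rate for all symmetric unimodal densities. We avoid this obstruction because one optimization run solves many estimation problems that share a single noise law. Finally, our lower bound uses a chain of hidden random directions, as in \citet{carmon} and \citet{arjevani}, but needs a different cost and information argument, since the noise is prescribed.

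\paragraph{Contributions.} We prove the following.
\begin{enumerate}
\item Nonlinear SGD with a learned gradient estimator has rate $\cO(s_t^2)$ for symmetric noise with a regular modulus, and $\widetilde{\cO}(s_t^2)$ for every symmetric unimodal density. For densities with jumps, sharp cusps or poles, this improves on \citet{source,sharp} by a power of $t$. For all other noises of \citet{source}, the rate is still $\cO(t^{-1/2})$, with no logarithmic factor. Every nonlinearity in their class is allowed.
\item No method has a rate better than $s_t^2$ uniformly over the dimension. The first rate above is therefore optimal up to a constant. The second is optimal up to logarithms, whenever the density lies in $L^p$ for some $p>1$.
\item For unbiased non-symmetric noise, the moment order affects only an additive term. Centred Pareto noise with tail index above $3/2$ gives the rate $t^{-2/3}$.
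\end{enumerate}

\paragraph{Paper Organization.} The method is described in Section~\ref{sec:framework} and its guarantees in Section~\ref{sec:main}. Section~\ref{sec:conclusion} lists open questions. All proofs are in the Appendix.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\operatorname{sign}(0)=1$. Vectors are bold and $\|\cdot\|$ is the Euclidean or operator norm. The relation $\asymp$ denotes equality up to constant factors. For densities $p,q$ on $\R$, we put $H_A^2(p,q)\triangleq\int_{-A}^A(\sqrt p-\sqrt q)^2$ and $H\triangleq H_\infty$. The shift of a density $\rho$ is $\rho_u\triangleq\rho(\cdot-u)$.

\section{Proposed Framework}\label{sec:framework}

The method runs in epochs indexed by $N=1,2,4,\dots$, and has two free parameters $a,b>0$. Each epoch first learns the noise, and then runs nonlinear SGD with a gradient estimator built from what it learned.

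\paragraph{Pilot Sample.} The epoch begins with $N$ queries at $\bx^{(1)}$. If $y_1,\dots,y_N$ are the $i$-th coordinates of the answers, let $\widehat m_i$ solve $\sum_l\tanh(y_l-\widehat m_i)=0$, and let $\widehat\nu_i$ be the empirical law of the residuals $y_l-\widehat m_i$.

\paragraph{Tests.} A test of size $n$ maps $y_1,\dots,y_n\in\R$ to a guess for the sign of their common shift. We use two kinds.
\begin{enumerate}
\item A \emph{sum test} returns $\operatorname{sign}\sum_l\psi(y_l)$. Here $\psi:\R\to[-1,1]$ is a \emph{quantizer}: it is constant on each of $M(\psi)$ intervals that partition $\R$.
\item A \emph{window test} of half-width $w>0$ returns the sign of the smallest $c$ for which $[c-w,c+w]$ contains the largest number of the $y_l$.
\end{enumerate}
All thresholds, values and widths are rational, so there are countably many tests. Their strength under a law $\nu$, for shifts in $\pm U$ or of size at least $u$, is measured by
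\begin{align*}
J(\psi;\nu,U)&\triangleq\inf_{u\in U,\ \varsigma=\pm1}\ \E_{z\sim\nu}\big[\varsigma\psi(z+\varsigma u)-\psi(z+\varsigma u)^2\big],\\
W(w;\nu,u)&\triangleq\sup_{c\in\R}\sqrt{\nu[c-w,c+w]}-\sup_{|c|\ge u}\sqrt{\nu[c-w,c+w]} .
\end{align*}

\paragraph{Choosing the Tests.} For a power of two $K\in[b,N]$, put $s=\sqrt{b/K}$ and $r_j=(16/15)^js$ for $j=0,\dots,j_s$, where $j_s$ is the first index with $r_j\ge\sqrt d/s$. Let $\tau=N^{-9/10}$. A sum test or a window test of size $n$ is \emph{certified} for coordinate $i$ and level $j$ if, respectively,
\begin{align}
n\Big(\tfrac14J\big(\psi;\widehat\nu_i,[\tfrac78r_j,r_j]\big)-M(\psi)\tau\Big)&\ge j+5,\label{eq:cert1}\\
n\Big(W\big(w;\widehat\nu_i,\tfrac78r_j\big)-2\sqrt\tau\Big)_+^2&\ge36\big(j+5+\log(32n^2)\big).\label{eq:cert2}
\end{align}
Let $T_{ij}$ be a certified test of smallest size $n_{ij}$, with ties broken by a fixed enumeration, and with $n_{ij}=\infty$ if there is none. We call $K$ \emph{affordable} if $\sum_jn_{ij}\le N/K$ for every $i\in[d]$.

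\paragraph{Gradient Estimator.} Given an affordable $K$ and a point $\bx$, query $\bx$ a total of $N/K$ times and treat each coordinate $i$ as follows. Start from $\widehat\theta_i=0$. For $j=j_s,\dots,0$, take the $i$-th coordinates of $n_{ij}$ answers not yet used for $i$, subtract $\widehat m_i+\widehat\theta_i$ from them, apply $T_{ij}$, and add $r_j/16$ times the result to $\widehat\theta_i$. This noisy bisection estimates $\nabla f(\bx)-\nabla f(\bx^{(1)})$, and we set
\begin{equation}\label{eq:estimator}
\widehat\bg(\bx)\triangleq\widehat\bfm+\widehat\bth .
\end{equation}

\begin{algorithm}[t]
\caption{Nonlinear SGD with a Learned Estimator}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Nonlinearity $\bPsi$, initial point $\bx^{(1)}$, parameters $a,b>0$
\FOR{$N=1,2,4,\dots$}
\STATE Draw the pilot sample and find the largest affordable $K$; if there is none, end the epoch
\STATE Set $\epsilon\leftarrow\sqrt{bd/K}$ and $\bx_1\leftarrow\bx^{(1)}$
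\FOR{$k=1,\dots,K$}
\STATE $\bx_{k+1}\leftarrow\bx_k-a\epsilon\,\bPsi\big(\widehat\bg(\bx_k)/\epsilon\big)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The full procedure is Algorithm~\ref{alg:main}. The index $t$ counts every oracle call, including the pilot samples. We need only two properties of the nonlinearity.

\begin{assump}\label{asmpt:nonlin}
The map $\bPsi:\R^d\to\R^d$ is measurable, and there are $C,\eta>0$ such that $\|\bPsi(\by)\|\le C$ for all $\by$, and $\langle\bPsi(\by),\by\rangle\ge\eta\|\by\|$ whenever $\|\by\|\ge1$.
\end{assump}

This contains the class of \citet{source}. Their component-wise maps apply an odd, non-decreasing function $\mathcal N_1$ that is positive on $(0,\infty)$, and the largest coordinate alone gives $\eta=d^{-1/2}\mathcal N_1(d^{-1/2})$. Their joint maps $\by\mathcal N_2(\|\by\|)$ have $u\mathcal N_2(u)$ non-decreasing, which gives $\eta=\mathcal N_2(1)$. Normalization and clipping at level one have $C=\eta=1$.

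\section{Theoretical Guarantees}\label{sec:main}

Subsection~\ref{subsec:prelim} introduces the assumptions and the modulus of the noise. Subsection~\ref{subsec:main} gives upper and lower bounds, and Subsection~\ref{subsec:nonsym} removes symmetry.

\subsection{Preliminaries}\label{subsec:prelim}

\begin{assump}\label{asmpt:cost}
The gradient of $f$ is $L$-Lipschitz, and $f(\bx^{(1)})-f^\star\le\Delta<\infty$, where $f^\star\triangleq\inf f$.
\end{assump}

\begin{assump}\label{asmpt:noise}
The vectors $\bz^{(t)}$ are i.i.d., and each of their coordinates has a law symmetric about zero.
\end{assump}

Both are weaker than their counterparts in \citet{source}. The coordinates of the noise may depend on each other in any way.

\begin{definition}\label{def:modulus}
For a density $\rho$ on $\R$, let $\omega_A(u)\triangleq\sup_{|v|\le u}H_A^2(\rho_v,\rho)$. The \emph{modulus} of $\rho$ is $\omega\triangleq\omega_\infty$. It is \emph{regular} if, for some $A\ge1$ and $\gamma>0$,
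\begin{equation}\label{eq:regular}
\omega(u)\le A(u/v)^\gamma\,\omega_A(v)\qquad\text{for all }0<u\le v\le1/A .
\end{equation}
\end{definition}

Regularity asks that the modulus shrink at least like a power, and that a fixed fraction of it come from a bounded interval. It holds whenever $\omega_A(u)\asymp\omega(u)\asymp u^\gamma$ for small $u$. If the coordinates of the noise have different densities, $\omega$ denotes the smallest of their moduli. As $\omega$ is continuous, non-decreasing and positive on $(0,\infty)$, there is a unique $s_t>0$ with
\begin{equation}\label{eq:st}
t\,s_t^2\,\omega(s_t)=b .
\end{equation}
Equation \eqref{eq:st} balances $b/s^2$ descent steps against $1/\omega(s)$ samples per step. One always has $s_t^2=\cO(t^{-1/2})$, and $\omega(u)\asymp u^\gamma$ gives $s_t^2\asymp t^{-2/(2+\gamma)}$. Gaussian and Cauchy noise have $\gamma=2$. The following heavy-tailed densities have regular moduli with $\gamma<2$ (see Appendix~\ref{app:examples}).

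\begin{example}[Jumps]\label{ex:jump}
An equal mixture of the standard Cauchy law and the uniform law on $[-1,1]$ has $\gamma=1$, so $s_t^2\asymp t^{-2/3}$. The same holds for the two-sided Pareto density $\rho(z)\propto|z|^{-\alpha}\mathbf 1\{|z|\ge1\}$, $\alpha>1$, and for one-sided Pareto densities.
\end{example}

\begin{example}[Cusps]\label{ex:cusp}
The density $\rho(z)\propto(1+|z|^\vartheta)^{-\alpha}$, with $\vartheta\in(0,1/2)$ and $\alpha\vartheta>1$, has $\gamma=1+2\vartheta$, so $s_t^2\asymp t^{-2/(3+2\vartheta)}$.
\end{example}

\begin{example}[Poles]\label{ex:pole}
For $\gamma\in(0,1)$, the two-sided Weibull density $\rho(z)\propto|z|^{\gamma-1}e^{-|z|^\gamma}$ and the density $\rho(z)\propto|z|^{\gamma-1}/(1+|z|)$ both have $s_t^2\asymp t^{-2/(2+\gamma)}$.
\end{example}

Apart from the Pareto laws, products of these densities satisfy the noise assumption of \citet{source}. Several of them have no mean.

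\subsection{Main Results}\label{subsec:main}

The upper bound rests on the next lemma, which says that simple tests capture the whole modulus at every scale. For $s\in(0,1)$ and $r\ge s$, let $J^\star(r)$ be the supremum of $J(\psi;\nu,[\frac{13}{16}r,\frac{17}{16}r])$ over quantizers with $M(\psi)\le5s^{-3/2}$, and let $W^\star(r)\triangleq\sup_wW(w;\nu,\frac{13}{16}r)$.

\begin{lemma}\label{lm:key}
Let $\nu$ be a law with $\E_{z\sim\nu}\tanh z=0$. There are $c,s_0>0$, depending only on $\nu$, such that the following hold for all $s\le s_0$ and $r\ge s$.
\begin{enumerate}
\item $J^\star(r)\ge c\min\{r^2,1\}$.
\item If $\nu$ has a density with a regular modulus, then $J^\star(r)\ge c\,\omega(r)$.
\item If $\nu$ has a symmetric unimodal density, then $\max\{J^\star(r),\,W^\star(r)^2\log(1/s)\}\ge c\,\omega(r)$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{asmpt:nonlin}--\ref{asmpt:noise} hold, run Algorithm~\ref{alg:main} with any $a,b>0$, and put
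\[
R\triangleq\frac1\eta\Big(\frac{8\Delta}{abd}+8aLC^2+17C\Big).
\]
There are $c,\kappa,t_0>0$ such that, for all $t\ge t_0$ and $\beta\in(0,1)$ with $\log(d/\beta)\le t^\kappa$, each of the following holds with probability at least $1-\beta$.
\begin{enumerate}
\item With no further assumption, $X_t\le cR^2d\sqrt{b/t}$.
\item If every noise coordinate has a density with a regular modulus, then $X_t\le cR^2d\,s_t^2$.
\item If every noise coordinate has a unimodal density, then $X_t\le cR^2d\,s_t^2\log^3(dt/\beta)$.
\end{enumerate}
The constants $c$ and $\kappa$ depend only on the set of coordinate laws. The threshold $t_0$ depends only on this set and on $a,b,L,\Delta/d,C,\eta$.
\end{theorem}

\begin{remark}
The same run achieves all three bounds. In the first two, the confidence level enters only through a waiting time that is polynomial in $\log(d/\beta)$. Taking $\beta=t^{-2}$ and applying the Borel--Cantelli lemma shows that the rates also hold almost surely as $t\to\infty$.
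\end{remark}

\begin{remark}\label{rmk:plain}
The unmodified recursion $x^{(k+1)}=x^{(k)}-a(k+1)^{-\delta}\mathcal N_1(f'(x^{(k)})+z^{(k)})$, with $\delta\ge1/2$, cannot achieve these rates in Examples~\ref{ex:jump} and~\ref{ex:cusp}. Let $\rho$ be symmetric and bounded, and take $d=1$, $x^{(1)}=0$ and $f'(x)=-\epsilon+(x-1/\epsilon)_+$ with $\epsilon\le1$, so that $L=1$ and $\Delta\le2$. Monotonicity gives $|\E\,\mathcal N_1(z-\epsilon)|\le2C\|\rho\|_\infty\epsilon$. Until the iterates pass $1/\epsilon$, they therefore follow a random walk with total drift $\cO(\epsilon\sqrt t)$ and variance $\cO(\log t)$. If $\epsilon$ is a small multiple of $t^{-1/4}$, Kolmogorov's inequality gives $X_t=\epsilon^2\asymp t^{-1/2}$ with probability tending to one.
\end{remark}

\begin{remark}
The gain comes with restrictions. Algorithm~\ref{alg:main} uses mini-batches and restarts. It relies on the noise law being fixed, as in Theorem~1 of \citet{source}, whereas \citet{sharp} also allow state-dependent noise. Our bounds count oracle calls, and we make no claim about the arithmetic cost of finding the tests.
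\end{remark}

We next show that $s_t^2$ cannot be improved.

\begin{theorem}\label{thm:lower}
Let the noise be i.i.d., with independent coordinates of density $\rho$, where $\omega(u)=\cO(u^\gamma)$ for some $\gamma>0$. Fix $L,b>0$. There is $t_0=t_0(\rho,b)$ such that, for all $t\ge t_0$, all $d\ge t^3$ and every randomized method started at $\bx^{(1)}=\mathbf0$, some cost satisfying Assumption~\ref{asmpt:cost} with $\Delta=bd/L$ has
\[
\Prob\big(X_t\ge c_0\,d\,s_t^2\big)\ge1/2 .
\]
Here $c_0>0$ is an absolute constant. The cost attains its minimum, and the method may know $\rho,L,b$ and $t$.
\end{theorem}

\begin{remark}
On this class, clipping at level one with $a=1/L$ has $R=33$, and the constants of Theorem~\ref{thm:upper} do not depend on $d$. For a symmetric density with a regular modulus, the minimax error at a fixed confidence level $\beta<1/2$ is thus of order $d\,s_t^2$ throughout the range $t^3\le d\le\beta e^{t^\kappa}$. A symmetric unimodal density in $L^p$, $p>1$, has $\omega(u)\le\|\rho_u-\rho\|_1\le2\|\rho\|_pu^{1-1/p}$. For every such density, the two theorems agree up to the factor $\log^3(dt/\beta)$. We do not claim the lower bound in a fixed dimension.
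\end{remark}

\subsection{Beyond Symmetric Noise}\label{subsec:nonsym}

For a regular modulus, symmetry is used only to ensure that $\widehat\bfm$ estimates $\nabla f(\bx^{(1)})$. Any other estimate of this one vector can take its place in \eqref{eq:estimator}.

\begin{assump}\label{asmpt:nonsym}
The vectors $\bz^{(t)}$ are i.i.d. Each coordinate has a density with a regular modulus, mean zero, and $p$-th absolute moment at most $\sigma^p$, for some $p\in(1,2]$.
\end{assump}

\begin{theorem}\label{thm:nonsym}
Suppose Assumptions~\ref{asmpt:nonlin}, \ref{asmpt:cost} and~\ref{asmpt:nonsym} hold. In \eqref{eq:estimator}, and only there, replace $\widehat\bfm$ by the coordinate-wise median of $\min\{N,\lceil8\log(4d/\beta)\rceil\}$ means of equal, disjoint blocks of the pilot sample. With $c,\kappa,t_0,t,\beta$ as in Theorem~\ref{thm:upper}, with probability at least $1-\beta$,
\[
X_t\le cR^2d\,\Big[s_t^2+\sigma^2\Big(\frac{\log(4d/\beta)}{t}\Big)^{2(p-1)/p}\Big].
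\]
\end{theorem}

\begin{remark}
Centred Pareto noise with tail index in $(3/2,2)$ has infinite variance, yet Theorem~\ref{thm:nonsym} gives $X_t=\cO(t^{-2/3})$. For this noise, the bound of \citet{nguyen} has an exponent below $1/2$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For the classes of i.i.d.\ symmetric noise studied here, the best rate in non-convex optimization is set by how quickly the noise density separates from its own shifts. Nonlinear SGD with a learned estimator attains this rate without knowing the density, and the optimal exponent takes every value in $[1/2,1)$. It remains open whether the logarithms for general unimodal noise are needed, what the rate is for densities that are neither regular nor unimodal, and how much of the gain survives when the noise depends on the state.

\appendix

\section{Introduction}

Appendix~\ref{app:facts} collects the tools we use. Appendix~\ref{app:proofs} proves Lemma~\ref{lm:key} and the three theorems, and Appendix~\ref{app:examples} computes the moduli in the examples.

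\section{Useful Facts}\label{app:facts}

Call two laws $\nu,\nu'$ on $\R$ \emph{$\tau$-close} if $(\sqrt{\nu(I)}-\sqrt{\nu'(I)})^2\le\tau$ for every interval $I$. This property is preserved when both laws are shifted by the same amount.

\begin{fact}\label{fact:vc}
For any $x>0$, a law and the empirical law of $n$ independent draws from it are $x$-close with probability at least $1-32n^2e^{-nx/4}$.
\end{fact}
\begin{proof}
We use the Vapnik--Chervonenkis relative deviation bounds \citep[Theorem~5.1]{bbl}. For a class of sets with shatter function $\mathcal S$, each of $\sup_I(\nu(I)-\widehat\nu(I))/\sqrt{\nu(I)}$ and $\sup_I(\widehat\nu(I)-\nu(I))/\sqrt{\widehat\nu(I)}$ exceeds $\sqrt x$ with probability at most $4\mathcal S(2n)e^{-nx/4}$. Intervals have $\mathcal S(2n)=n(2n+1)+1\le4n^2$, and $|\sqrt p-\sqrt q|\le|p-q|/\sqrt{\max\{p,q\}}$.
\end{proof}

\begin{fact}\label{fact:stable}
If $\nu,\nu'$ are $\tau$-close, then
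\[
J(\psi/4;\nu',U)\ge\tfrac14J(\psi;\nu,U)-M(\psi)\tau,\qquad W(w;\nu',u)\ge W(w;\nu,u)-2\sqrt\tau .
\]
\end{fact}
\begin{proof}
The second bound is immediate. For the first, fix $u,\varsigma$ and one of the $M(\psi)$ intervals on which $\varsigma\psi(\cdot+\varsigma u)$ is a constant $x\in[-1,1]$. Let $p,q$ be its masses under $\nu,\nu'$. Then
\[
|q-p||x|\le2\sqrt{p\tau}\,|x|+\tau\le\tfrac12px^2+3\tau,\qquad \tfrac14qx^2\le\tfrac12px^2+\tfrac12\tau .
\]
Hence $q(x-x^2/4)\ge p(x-x^2)-4\tau$. Divide by four and sum over the intervals.
\end{proof}

The next fact is a version of Le Cam's testing bound for convex sets of laws.

\begin{fact}\label{fact:minimax}
Let $\nu$ have a density, let $\mathcal I$ be a partition of $\R$ into $M$ intervals, and let $U$ be a compact interval. Then
\[
\sup_{M(\psi)\le M}J(\psi;\nu,U)\ge\frac18\inf_{\mu_+,\mu_-}\sum_{I\in\mathcal I}\Big(\sqrt{\nu*\mu_+(I)}-\sqrt{\nu*\mu_-(I)}\Big)^2,
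\]
where $\mu_\pm$ range over the probability measures on $\pm U$.
\end{fact}
\begin{proof}
As $\nu$ has a density, $J$ is continuous in the thresholds and values of $\psi$, so we may ignore rationality. Let $\psi$ equal $\psi_I$ on $I$. For $\lambda\in[0,1]$, put $p_I=\lambda\,\nu*\mu_+(I)$ and $q_I=(1-\lambda)\,\nu*\mu_-(I)$. These pairs $(p,q)$ form a convex set, and $J$ is the infimum over this set of $\sum_I[(p_I-q_I)\psi_I-(p_I+q_I)\psi_I^2]$. The expression is linear in $(p,q)$ and concave in $\psi\in[-1,1]^M$. By the minimax theorem,
\[
\max_\psi J=\inf_{(p,q)}\sum_I\frac{(p_I-q_I)^2}{4(p_I+q_I)}\ge\frac14\inf_{(p,q)}\Big(1-2\sum_I\sqrt{p_Iq_I}\Big).
\]
The claim follows from $2\sqrt{\lambda(1-\lambda)}\le1$.
\end{proof}

\begin{fact}\label{fact:hell}
The quantity $H_A$ satisfies the triangle inequality, and $H_A^2$ is jointly convex. If $\mu$ is a probability measure on $[-1,1]$, then $H_A(p*\mu,q*\mu)\le H_{A+1}(p,q)$. Moreover, $\omega\le2$ and $\omega(\lambda u)\le\lceil\lambda\rceil^2\omega(u)$ for $\lambda>0$. In particular, $\omega(s)\ge\omega(1)s^2/4$ for $s\le1$.
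\end{fact}
\begin{proof}
The function $(p,q)\mapsto(\sqrt p-\sqrt q)^2$ is convex, and Jensen's inequality gives the convolution bound. The bound on $\omega(\lambda u)$ is the triangle inequality along $\lceil\lambda\rceil$ equal shifts.
\end{proof}

\section{Missing Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

We prove Lemma~\ref{lm:key} first, then analyse the estimator and the descent steps, and finally combine the three.

\begin{proof}[Proof of Lemma~\ref{lm:key}]
Write $U=[\frac{13}{16}r,\frac{17}{16}r]$ and $m=\lceil s^{-3/2}\rceil$. Throughout, $s$ is small enough in terms of $\nu$.

\emph{Part 1.} Let $\phi=\min_{|u|\le1}\E\cosh^{-2}(z+u)\in(0,1]$ and $\bar r=\min\{r,1\}$. For $u\in U$ we have $\varsigma\,\E\tanh(z+\varsigma u)\ge\frac34\phi\bar r$. Choose a quantizer $\psi_0$ with at most $5s^{-3/2}$ pieces and $\|\psi_0-\tanh\|_\infty\le s^{3/2}\le\phi\bar r/4$. Then $J(\lambda\psi_0;\nu,U)\ge\lambda\phi\bar r/2-\lambda^2$. Letting $\lambda\to\phi\bar r/4$ gives $J^\star(r)\ge\phi^2\bar r^2/16$.

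\emph{Part 2.} Let $\rho$ be the density, and fix an integer $k_0\ge9$ with $k_0^{\gamma/2}\ge36A$. For $r>1/(2k_0A)$ the claim follows from Part 1, so assume $r\le1/(2k_0A)$. Let $\mu_\pm$ be probability measures on $\pm U$, with means $m_\pm$. We first show that
\begin{equation}\label{eq:hull}
H_{A+2}(\rho*\mu_+,\rho*\mu_-)\ge\sqrt{\omega(r)}/k_0 .
\end{equation}
The idea is that a high convolution power of $\mu_\pm$ acts almost like a pure shift.

Put $h=\sqrt{\omega(\sqrt{k_0}\,r)}$. By \eqref{eq:regular}, there is $u$ with $|u|\le k_0r$ and $H_A(\rho_u,\rho)\ge6h$. Since $r\le m_+-m_-\le3r$, the integer $k=\lfloor|u|/(m_+-m_-)\rfloor$ is at most $k_0$, and $k(m_+-m_-)$ is within $3r\le\sqrt{k_0}\,r$ of $|u|$. Translate by $-km_-$ if $u\ge0$, and by $-km_+$ otherwise. Both translations have size at most one, so
\[
H_{A+1}(\rho_{km_+},\rho_{km_-})\ge H_A(\rho_u,\rho)-h\ge5h .
\]
If $Y\sim\mu_\pm^{*k}$, then $Y$ has mean $km_\pm$ and variance at most $k_0r^2$. Fact~\ref{fact:hell} gives
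\[
H^2(\rho*\mu_\pm^{*k},\rho_{km_\pm})\le\E\,\omega(|Y-km_\pm|)\le h^2\,\E\Big(1+\frac{|Y-km_\pm|}{\sqrt{k_0}\,r}\Big)^2\le4h^2 .
\]
Therefore $H_{A+1}(\rho*\mu_+^{*k},\rho*\mu_-^{*k})\ge h\ge\sqrt{\omega(r)}$. Now replace the $k$ factors $\mu_+$ by $\mu_-$, one at a time. At each replacement, the convolution of the other $k-1$ factors is supported in $[-1,1]$. By Fact~\ref{fact:hell}, the last distance is at most $kH_{A+2}(\rho*\mu_+,\rho*\mu_-)$, which proves \eqref{eq:hull}.

Next, partition $\R$ into two rays and $2m$ cells of length $v=s^{5/4}$ that cover $[-mv,mv)\supset[-A-2,A+2]$. Let $p=\rho*\mu_\pm$, and let $\bar p$ be its cell-wise average. By convexity, $H^2(p_x,p)\le\omega(v)$ for $|x|\le v$, and
\[
H_{mv}^2(p,\bar p)\le\sum_{\text{cells }I}\frac1v\int_I\int_I\big(\sqrt{p(y)}-\sqrt{p(y')}\big)^2dy\,dy'\le2\omega(v)\le2As^{\gamma/4}\omega(r),
\]
where the last step is \eqref{eq:regular}. For small $s$, \eqref{eq:hull} thus holds for the averaged densities, with $H_{mv}$ on the left and half the right-hand side. The squared distance between the averaged densities is the contribution of the bounded cells to the sum in Fact~\ref{fact:minimax}. Hence $J^\star(r)\ge\omega(r)/(32k_0^2)$.

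\emph{Part 3.} Let $q=\sqrt\rho$, $v=r/8$, $q_l=q(lv)$ and $\delta_l=q_l-q_{l+1}\ge0$. Unimodality gives $q_l^2\le1/(2lv)$. Define
\[
E_0=\int_0^{3v}(q(y)-q_3)^2dy,\qquad E_1=v\sum_{l\ge3}\delta_l^2 .
\]
For $0\le u\le v$, symmetry and monotonicity give
\[
H^2(\rho_u,\rho)=2\int_0^\infty\big(q(|y-\tfrac u2|)-q(y+\tfrac u2)\big)^2dy\le4\int_0^\infty\big(q(y)-q(y+v)\big)^2dy .
\]
The last integrand is at most $(q(y)-q_3+\delta_3)^2$ on $(0,3v)$, and at most $(\delta_l+\delta_{l+1})^2$ on $[lv,(l+1)v]$. Consequently,
\begin{equation}\label{eq:split}
\omega(r)\le64\,\omega(v)\le256\,(2E_0+10E_1).
\end{equation}

We bound $E_1$ with sum tests. For $l\ge3$, let $I_l=\frac{13}{16}r+((l-1)v,lv]$. For $u\in U$ we have $I_l-u\subset(0,lv]$ and $I_l+u\subset[(l+1)v,\infty)$. Thus $\nu*\mu_+(I_l)\ge vq_l^2$ and $\nu*\mu_-(I_l)\le vq_{l+1}^2$. Keep the indices $3\le l<m$, and those $l\ge m$ with $\delta_l>q_m/m$. Since $\sum_{l\ge m}\delta_l=q_m$, at most $2m$ indices are kept, and the others contribute at most $vq_m^2/m\le s^3$ to $E_1$. The kept intervals extend to a partition with at most $4m+1\le5s^{-3/2}$ pieces. Fact~\ref{fact:minimax} gives $E_1\le8J^\star(r)+s^3$.

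We bound $E_0$ with window tests. Write $W^\star=W^\star(r)$. If $w\le3v$ and $|c|\ge\frac{13}{16}r=6.5v$, then $\nu[c-w,c+w]\le2wq_3^2$. So, for rational $w\le3v$ and by continuity for all such $w$,
\[
\sqrt{2w}\,q(w)\le\sqrt{\nu[-w,w]}\le W^\star+\sqrt{2w}\,q_3 .
\]
Split the integral $E_0$ at $w_0=3vs^3$. This yields
\[
E_0\le\nu[0,w_0]+\int_{w_0}^{3v}\frac{(W^\star)^2}{2w}\,dw\le(W^\star)^2+s^3+\tfrac32(W^\star)^2\log(1/s).
\]
Insert both bounds in \eqref{eq:split}. The terms $s^3$ are absorbed, since $\omega(r)\ge\omega(1)s^2/4$.
\end{proof}

The next two lemmas hold for arbitrary i.i.d.\ noise. Let $\bar z_i$ be the unique solution of $\E\tanh(z_i-\bar z_i)=0$, and let $\nu_i$ be the law of $z_i-\bar z_i$. Under symmetry, $\bar z_i=0$. Fix an epoch, put $e_i=\widehat m_i-\nabla_if(\bx^{(1)})-\bar z_i$, and let $\widetilde\nu_i$ be $\nu_i$ shifted by $-e_i$. Let $\mathcal E$ be the event that $\widehat\nu_i$ and $\widetilde\nu_i$ are $\tau$-close for all $i$. Shifting both laws by $e_i$ and applying Fact~\ref{fact:vc}, we get
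\begin{equation}\label{eq:p1}
\Prob(\mathcal E^c)\le32dN^2e^{-N^{1/10}/4}.
\end{equation}
Let $\phi$ be the smallest of the constants in Part 1 above for $\nu_1,\dots,\nu_d$. If $e_i>u$ with $u\le1$, then the pilot average of $\tanh(z_i-\bar z_i-u)$ is positive, although its mean is at most $-\phi u$. The case $e_i<-u$ is analogous. By Hoeffding's inequality,
\begin{equation}\label{eq:p2}
\Prob\big(\max_i|e_i|>u\big)\le2d\,e^{-N\phi^2u^2/2},\qquad0<u\le1 .
\end{equation}

\begin{lemma}\label{lm:estimator}
Condition on a pilot sample in $\mathcal E$. Let $K$ be affordable and $s=\sqrt{b/K}$. If $\bth=\nabla f(\bx)-\nabla f(\bx^{(1)})$ has norm at most $\sqrt d/s$, then $\E\|\widehat\bth-\bth\|^2\le ds^2$.
\end{lemma}
\begin{proof}
Fix $i$. Given the earlier levels, the inputs of $T_{ij}$ are independent copies of $z+u$, where $z\sim\widetilde\nu_i$ and $u=\theta_i-\widehat\theta_i$ is the current error. We claim that if $\frac78r_j\le|u|\le r_j$, then the output differs from $\varsigma=\operatorname{sign}u$ with probability at most $e^{-j-5}$.

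For a sum test, Fact~\ref{fact:stable} and \eqref{eq:cert1} give $J(\psi/4;\widetilde\nu_i,[\frac78r_j,r_j])\ge(j+5)/n$. As $e^{-x}\le1-x+x^2$ for $|x|\le1$, Markov's inequality bounds the error probability by $(\E\,e^{-\varsigma\psi(z+u)/4})^n\le e^{-j-5}$.

For a window test, let $W=W(w;\widetilde\nu_i,\frac78r_j)$, which is positive by Fact~\ref{fact:stable} and \eqref{eq:cert2}. If the empirical law of the inputs is $W^2/9$-close to their true law, then every most populated window has its centre at distance less than $\frac78r_j$ from $u$, and the output is correct. The error probability is thus at most $32n^2e^{-nW^2/36}\le e^{-j-5}$, by Facts~\ref{fact:vc} and~\ref{fact:stable} and \eqref{eq:cert2}.

Initially $|u|\le r_{j_s}$. If level $j$ starts with $|u|\le r_j$, it ends with $|u|\le\frac{15}{16}r_j$, unless $|u|\ge\frac78r_j$ and the test errs. If the first such error occurs at level $j$, the final error is at most $r_j+\sum_{l\le j}r_l/16\le2r_j$. Therefore
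\[
\E(\widehat\theta_i-\theta_i)^2\le\Big(\frac{15}{16}\Big)^2s^2+4s^2\sum_{j\ge0}\Big(\frac{16}{15}\Big)^{2j}e^{-j-5}\le s^2.\qedhere
\]
\end{proof}

Put $\bar\Delta=\Delta+La^2C^2bd$ and $G=2\sqrt{L\bar\Delta}$. The next proof lets the drift absorb the variance term in an exponential supermartingale, as in \citet{liu} and \citet{sharp}.

\begin{lemma}\label{lm:descent}
Condition on a pilot sample in $\mathcal E$, and suppose the selected $K$ has $s=\sqrt{b/K}\le\sqrt d/(2G)$. Let the epoch use $\widehat\bg=\bg_0+\widehat\bth$, where $\bg_0$ is a function of the pilot sample, and put $B=\|\bg_0-\nabla f(\bx^{(1)})\|$. Then, with probability at least $1-e^{-\eta\sqrt K/(2C)}$,
\[
\min_{k\in[K]}\|\nabla f(\bx_k)\|\le\Gamma\triangleq\frac4\eta\Big(\frac{2\bar\Delta\epsilon}{abd}+4C\epsilon+2CB\Big)=\Big(R-\frac C\eta\Big)\epsilon+\frac{8CB}{\eta}.
\]
\end{lemma}
\begin{proof}
Recall that $\epsilon=s\sqrt d$ and $K\epsilon^2=bd$. Write $g_k=\|\nabla f(\bx_k)\|$ and $Y_k=\langle\nabla f(\bx_k),\bPsi(\widehat\bg(\bx_k)/\epsilon)\rangle$, and let $\E_k$ denote expectation given the history up to $\bx_k$. Smoothness gives $g_k^2\le2L(f(\bx_k)-f^\star)$, so $g_1\le G$, and also
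\[
f(\bx_{k+1})-f(\bx_k)\le-a\epsilon Y_k+La^2\epsilon^2C^2/2 .
\]
Assumption~\ref{asmpt:nonlin} implies $\eta\le C$ and $\langle\bPsi(\by),\by\rangle\ge\eta\|\by\|-2C$ for all $\by$. Hence
\[
Y_k\ge\eta g_k-2C\epsilon-2C\|\widehat\bg(\bx_k)-\nabla f(\bx_k)\| .
\]

Suppose $\Gamma<g_k\le G$. Lemma~\ref{lm:estimator} applies at $\bx_k$ and gives $\E_kY_k\ge\eta g_k-4C\epsilon-2CB$. By the definition of $\Gamma$, we have $4C\epsilon+2CB+La\epsilon C^2/2\le\eta g_k/4$. Let $\lambda=\eta/(a\epsilon C^2G)$. Since $|Y_k|\le Cg_k$, Hoeffding's lemma yields
\[
\log\E_k\,e^{\lambda(f(\bx_{k+1})-f(\bx_k))}\le-\frac34\lambda a\epsilon\eta g_k+\frac{(\lambda a\epsilon Cg_k)^2}{2}\le-\frac{\lambda a\epsilon\eta g_k}4\le-\frac{2\lambda\bar\Delta}K .
\]
Let $k^\circ$ be the first $k\le K$ with $g_k\notin(\Gamma,G]$, or $K+1$ if there is none. The process $Z_k=\exp(\lambda[f(\bx_k)-f(\bx_1)+2\bar\Delta(k-1)/K])$, stopped at $k^\circ$, is a supermartingale, so $\E Z_{k^\circ}\le1$.

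Assume that $g_k>\Gamma$ for all $k\in[K]$. If $k^\circ\le K$, then $g_{k^\circ}>G$, which forces $f(\bx_{k^\circ})-f^\star>2\bar\Delta$. If $k^\circ=K+1$, the bracket in $Z_{k^\circ}$ is at least $2\bar\Delta-\Delta$. In both cases $Z_{k^\circ}\ge e^{\lambda\bar\Delta}$. Markov's inequality completes the proof, because $\lambda\bar\Delta=\eta\sqrt{\bar\Delta/L}/(2a\epsilon C^2)\ge\eta\sqrt K/(2C)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We treat the three cases together. Let $\omega^{(i)}$ be the modulus of coordinate $i$. In case 1, redefine $\omega^{(i)}(u)=\omega(u)=\min\{u^2,1\}$, with $A=1$ and $\gamma=2$, so that $s_t^2=\sqrt{b/t}$ for $t\ge b$. In case 2, take $A,\gamma$ common to all coordinates. Put $\ell=\log(dt/\beta)$. Let $\Lambda=1$ and $\kappa=\min\{1/60,\gamma/10\}$ in cases 1 and 2, and let $\Lambda=\ell^3$ and $\kappa=1/60$ in case 3.

We take $t\ge t_0$ large, so that $\log t\le\ell\le2t^\kappa$. Fact~\ref{fact:hell} gives $\sqrt{b/(2t)}\le s_t=\cO(t^{-1/4})$. Let $N$ be the power of two in $(t/8,t/4]$. The epochs up to and including $N$ use fewer than $4N$ queries, so epoch $N$ is complete at time $t$.

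\emph{Cost of the tests.} Consider a power of two $K$ with $s=\sqrt{b/K}\in[s_t,t^{-2/9}]$, and a pilot sample in $\mathcal E$ with $\max_i|e_i|\le s/16$. Since $|e_i|\le r_j/16$,
\[
J(\psi;\widetilde\nu_i,[\tfrac78r_j,r_j])\ge J(\psi;\nu_i,[\tfrac{13}{16}r_j,\tfrac{17}{16}r_j]),\qquad W(w;\widetilde\nu_i,\tfrac78r_j)\ge W(w;\nu_i,\tfrac{13}{16}r_j).
\]
Choose $\psi$ and $w$ that attain half of $J^\star(r_j)$ and $W^\star(r_j)$ for $\nu_i$. By Fact~\ref{fact:stable}, the bracket in \eqref{eq:cert1} for $\psi/4$ is at least $J^\star(r_j)/32-7s^{-3/2}\tau$, and the bracket in \eqref{eq:cert2} is at least $W^\star(r_j)/2-4\sqrt\tau$. As $s\ge s_t$, we have $\omega(s)\ge b/(ts^2)$, and so
\[
s^{-3/2}\tau/\omega(s)\le t\tau\sqrt s/b=\cO(t^{1/10-1/9})\to0 .
\]
The terms containing $\tau$ are therefore negligible next to the lower bounds of Lemma~\ref{lm:key}. Note also that $j_s=\cO(\ell)$.

In cases 1 and 2, this gives $n_{ij}=\cO((j+5)/\omega^{(i)}(r_j))$. By \eqref{eq:regular},
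\[
\omega^{(i)}(r_j)\ge\min\big\{A^{-1}(16/15)^{\gamma j}\omega(s),\ \omega(1/A)\big\},
\]
so $\sum_jn_{ij}=\cO(1/\omega(s)+\ell^2)$. Here $\ell^2\le1/\omega(s)$, because $\omega(s)=\cO(t^{-2\gamma/9})$. In case 3, one of the two kinds of test gives $n_{ij}=\cO(\ell^2/\omega(s))$ at each level. In all cases,
\begin{equation}\label{eq:cost}
\sum_jn_{ij}\le c_1\Lambda/\omega(s),
\end{equation}
where $c_1\ge1$ depends only on the set of coordinate laws.

\emph{Choice of scale.} Let $K_\star$ be the power of two for which $s_\star^2=b/K_\star$ lies in $[8c_1\Lambda s_t^2,16c_1\Lambda s_t^2)$. For large $t$ we have $s_\star\in[s_t,t^{-2/9}]$, since $\frac32\kappa<\frac14-\frac29$. By \eqref{eq:st},
\[
K_\star c_1\Lambda/\omega(s_\star)\le b/(8s_t^2\omega(s_t))=t/8\le N .
\]
On the event $\mathcal E\cap\{\max_i|e_i|\le s_\star/16\}$, \eqref{eq:cost} shows that $K_\star$ is affordable. The selected $K$ then satisfies $K\ge K_\star$, and its scale is at most $s_\star\le\sqrt d/(2G)$. The last inequality holds for large $t$, as $G/\sqrt d$ depends only on $a,b,L,C$ and $\Delta/d$.

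Apply Lemma~\ref{lm:descent} with $\bg_0=\widehat\bfm$. By symmetry $\bar z_i=0$, so $B\le s_\star\sqrt d/16$ and $\Gamma\le Rs_\star\sqrt d$. Hence $X_t\le16c_1\Lambda R^2ds_t^2$. By \eqref{eq:p1} and \eqref{eq:p2}, this fails with probability at most
\[
32dN^2e^{-N^{1/10}/4}+2d\,e^{-N\phi^2s_\star^2/512}+e^{-\eta\sqrt{K_\star}/(2C)} .
\]
We have $Ns_\star^2\ge b\Lambda/\omega(s_t)\ge b\ell^2/2$ and $K_\star\ge bt^{4/9}$. Since $\log t\le\ell\le2t^{1/60}$, each term is at most $\beta/4$ for $t\ge t_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The hard cost hides directions $\bv_1,\dots,\bv_K$ that must be found in order. With additive noise, a method learns a little about $\bv_k$ from every query, and could amplify that knowledge by querying a distant point. We prevent this with a cutoff: the gradient reveals $\bv_{k+1}$ only when the part of the query not explained by $\bv_1,\dots,\bv_{k-1}$ is short and has constant correlation with $\bv_k$. Notation in this subsection is local, and $c_1,c_2,\dots$ are absolute constants.

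\paragraph{Construction.} Fix a smooth non-increasing $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define
\[
E(u)=3(u+3)\chi(-u)\chi(u-1),\quad D=7+\|E'\|_\infty,\quad S=D(1-\chi),\quad Q(u)=2\chi(u-3)^2,
\]
and $\bar S(u)=\int_0^uS$. The function $E$ is non-negative and supported in $[-2,3]$. We have $E'\ge0$ on $(-\infty,-1]$, $E'=3$ on $[-1,2]$ and $S=D$ on $[2,\infty)$. These three facts give
\begin{equation}\label{eq:slope}
u-S(u)-E'(u)\le-1\qquad\text{for all }u\le6 .
\end{equation}
For $\bu\in\R^K$, let
\[
\Lambda(\bu)=\sum_{k=1}^KE(u_k)\,\chi\Big(\sum_{j<k}Q(u_j)\Big).
\]
If $k$ is the first index with $u_k<4$, then all terms but the $k$-th vanish near $\bu$. If there is no such index, all terms do. Also $(Q')^2\le8\|\chi'\|_\infty^2Q$, so the inner sum has a bounded gradient wherever it is at most $2$, and its Hessian is diagonal and bounded. Thus $\Lambda$, $\nabla\Lambda$ and $\nabla^2\Lambda$ are bounded by an absolute constant $c_\Lambda$, for every $K$.

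Given unit vectors $V=(\bv_1,\dots,\bv_K)$, put $u_j=\langle\bv_j,\bx\rangle$, $\by_k=\bx-\sum_{j\le k}S(u_j)\bv_j$, and
\[
F(\bx)=\frac{\|\bx\|^2}2-\underbrace{\chi\Big(\frac{\|\bx\|}T\Big)\sum_{j=1}^K\bar S(u_j)}_{G_1(\bx)}-\underbrace{\chi\Big(\frac{\|\by_K\|}{T_0}\Big)\Lambda(\bu)}_{G_2(\bx)} .
\]
Call $V$ \emph{good} if $|\langle\bv_i,\bv_j\rangle|\le\delta/K$ for all $i\ne j$, where $\delta=1/(2D+2c_\Lambda)$. For good $V$ we have $\|V\|\le2$, and hence
\[
0\le\sum_j\bar S(u_j)\le2D\sqrt K\|\bx\|,\qquad\|\bx-\by_k\|\le2D\sqrt K .
\]
The product rule then gives $\|\nabla G_1\|\le c_1\sqrt K$ for every $T>0$. The map $\bx\mapsto\by_K$ has first and second derivatives of bounded operator norm, so $|G_2|$, $\|\nabla G_2\|$ and $\|\nabla^2G_2\|$ are at most $c_2$ for every $T_0\ge1$. We fix
\[
T_0=c_2+1,\qquad T=(c_1+T_0+D)\sqrt K,\qquad c_3=2T_0+D .
\]
Let $F_k$ be defined like $F$, with the same $T$ and $T_0$, but using only $\bv_1,\dots,\bv_k$. For $k<K$, call $\bx$ \emph{$k$-safe} if $\|\bx\|>2T$, or if both of the following hold:
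\begin{enumerate}
\item[(S1)] $u_j<1$ for all $j>k$;
\item[(S2)] $\|\by_{k-1}\|>c_3$ or $\langle\by_{k-1},\bv_k\rangle<3$.
\end{enumerate}

\begin{lemma}\label{lm:hard}
For good $V$, the following hold.
\begin{enumerate}
\item $\nabla F$ is $c_4$-Lipschitz, $F$ attains its minimum, and $F(\mathbf0)-\min F\le c_4K$.
\item If $\bx$ is $k$-safe, then $\nabla F(\bx)=\nabla F_k(\bx)$ and $\|\nabla F(\bx)\|\ge1/2$.
\item $\nabla F_k(\bx)=\xi_0\bx+\sum_{j\le k}\xi_j\bv_j$, where the coefficients are the functions of $\bx,\bv_1,\dots,\bv_k$ given in \eqref{eq:xi}. They are bounded by $c_5\ge1$, and equal $(1,0,\dots,0)$ if $\|\bx\|>2T$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\|\bx\|>2T$, then $\|\by_k\|>2T_0$ for all $k$, so $F=F_k=\|\cdot\|^2/2$ near $\bx$.

\emph{Part 1.} We have $0\le G_1\le4D\sqrt KT=\cO(K)$ and $\|\nabla^2G_1\|=\cO(\sqrt K/T+1)=\cO(1)$. Together with the bounds on $G_2$ and $F(\mathbf0)\le0$, this proves the claim.

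\emph{Part 2.} We may assume (S1) and (S2). By (S1), the terms $j>k$ contribute to neither $G_1$ nor $\by_K$ near $\bx$. If $\|\by_{k-1}\|>c_3$, then $\|\by_k\|>2T_0$, and the term $G_2$ vanishes near $\bx$ in both $F$ and $F_k$. Otherwise $u_k<3+D\delta<4$, and the terms $j>k$ of $\Lambda$ vanish near $\bx$. In both cases $\nabla F(\bx)=\nabla F_k(\bx)$.

If $\|\bx\|\ge T$, then $\|\nabla F(\bx)\|\ge T-c_1\sqrt K-c_2\ge1$. If $\|\bx\|<T$, then $\nabla F=\by_K-\nabla G_2$, which has norm at least one when $\|\by_K\|\ge T_0$. In the remaining case,
\[
\nabla F(\bx)=\bx-\sum_l\big(S(u_l)+\partial_l\Lambda(\bu)\big)\bv_l .
\]
Since $u_K<1$, there is a first index $j$ with $u_j\le5$. Then $Q(u_l)=0$ for $l<j$. As $E\ge0$ and $\chi',Q'\le0$, it follows that $\partial_j\Lambda(\bu)\ge E'(u_j)$. By \eqref{eq:slope}, $\langle\nabla F(\bx),\bv_j\rangle\le-1+\delta(D+c_\Lambda)=-1/2$.

\emph{Part 3.} Let $\Lambda_k$ be the version of $\Lambda$ in $k$ variables, and put
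\[
\pi_1=\frac{\chi'(\|\bx\|/T)}{T\|\bx\|}\sum_{j\le k}\bar S(u_j),\qquad\pi_2=\frac{\chi'(\|\by_k\|/T_0)}{T_0\|\by_k\|}\,\Lambda_k,
\]
each being zero where its factor $\chi'$ vanishes. The chain rule gives
\begin{equation}\label{eq:xi}
\begin{aligned}
\xi_0&=1-\pi_1-\pi_2,\\
\xi_j&=-\chi(\|\bx\|/T)S(u_j)-\chi(\|\by_k\|/T_0)\,\partial_j\Lambda_k+\pi_2\big(S(u_j)+S'(u_j)\langle\bv_j,\by_k\rangle\big).
\end{aligned}
\end{equation}
The quantities $\pi_1$, $\pi_2$ and $\pi_2\|\by_k\|$ are bounded, and so are all the coefficients.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All limits below are as $t\to\infty$, uniformly in $d\ge t^3$ and in the method.

\emph{Parameters.} Let $c_6=(c_3\lceil2c_5\rceil)^{-2}$, $n=\lfloor c_6/\omega(s_t)\rfloor$ and $K=\lceil t/n\rceil+1$. Both $s_t$ and $\omega(s_t)=b/(ts_t^2)$ tend to zero. For large $t$, therefore, $1\le n\le t$ and $K\le3t/n\le6b/(c_6s_t^2)$. Put $s=\lambda s_t$ and $\epsilon=s\sqrt d$, where $\lambda^2=\min\{1,c_6/(6c_4^2)\}$, and define
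\[
f(\bx)=\frac{c_4\epsilon^2}L\,F\Big(\frac{L\bx}{c_4\epsilon}\Big).
\]
For good $V$, $\nabla f$ is $L$-Lipschitz and $f(\mathbf0)-f^\star\le c_4^2K\epsilon^2/L\le bd/L$. After rescaling the queries, the oracle returns $\epsilon\nabla F(\bx)+\bz$. By Fact~\ref{fact:hell},
\begin{equation}\label{eq:budget}
n\,\omega(2c_5s)\le c_3^{-2}.
\end{equation}

Draw $\bv_1,\dots,\bv_K$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, $V$ is good except with probability $K^2e^{-d\delta^2/(2K^2)}\to0$. Extend the run to $(K-1)n\in[t,2t]$ queries, and divide them into stages $k=1,\dots,K-1$ of $n$ queries each. We will show that, with probability tending to one, every query of stage $k$ is $k$-safe, for all $k$. Lemma~\ref{lm:hard} then gives $X_t\ge\epsilon^2/4=\lambda^2ds_t^2/4$, and averaging over $V$ produces one good $V$ for which this has probability at least $1/2$.

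\emph{An auxiliary oracle.} Fix an integer $h\ge2+4/\gamma$, and let $\Xi=[-c_5,c_5]\cap d^{-h}\mathbb Z$. In stage $k$, for any $V$, the auxiliary oracle rounds each coefficient in \eqref{eq:xi} to a nearest $\widetilde\xi_j\in\Xi$ and returns
\[
\epsilon\Big(\widetilde\xi_0\bx+\sum_{j\le k}\widetilde\xi_j\bv_j\Big)+\bz .
\]
Suppose $V$ is good and $\bx$ is $k$-safe. If $\|\bx\|>2T$, the two oracles agree, because $0,1\in\Xi$. Otherwise, each coordinate of the answer is shifted by at most $\epsilon d^{-h}(2T+K)\le d^{2-h}$. Total variation is at most the Hellinger distance, whose square is subadditive over products. So the two answers are within total variation $\sqrt{d\,\omega(d^{2-h})}=\cO(d^{-3/2})$. Couple the two runs query by query. The probability that $V$ is good and they separate before the first unsafe query is $\cO(td^{-3/2})\to0$. It therefore suffices to prove safety for the auxiliary run, which we consider from now on.

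\emph{Condition (S1).} The queries of stage $k$ are independent of $\bv_{k+1},\dots,\bv_K$. By Hoeffding's inequality, the probability that any query of norm at most $2T$ violates (S1) is at most $2tKe^{-d/(8T^2)}\to0$.

\emph{Condition (S2).} Fix $k$. Condition on the random seed of the method, on $\bv_1,\dots,\bv_{k-1}$, and on all answers before stage $k$. Then $\bv_k$ is still uniform. Let $P_\bv$ be the law of the $n$ answers of stage $k$ when $\bv_k=\bv$. Define a reference law $P_0$ by generating each answer with a fresh uniform $\widetilde\xi\in\Xi^{k+1}$, and with a fresh uniform element of $\{\pm d^{-1/2}\}^d$ in place of $\bv_k$.

Given the past, the next answer has density $p=\prod_ip_i$ under $P_\bv$, where each $p_i$ is a shift of $\rho$. Let $p_i'$ be the density obtained by reversing the sign of the $i$-th coordinate of $\bv$, with $\widetilde\xi$ held fixed. It is a shift of $p_i$ by at most $2c_5s$. Under $P_0$, the next answer has density $p_0\ge|\Xi|^{-K}\prod_i(p_i+p_i')/2$. Moreover,
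\[
\int\frac{2p_i^2}{p_i+p_i'}=1+\int\frac{(p_i-p_i')^2}{2(p_i+p_i')}\le1+H^2(p_i,p_i')\le e^{\omega(2c_5s)} .
\]
Thus $\int p^2/p_0\le|\Xi|^Ke^{d\,\omega(2c_5s)}$. Iterating over the $n$ answers and using \eqref{eq:budget} and $nK\le3t$, we get
\[
\E_{P_0}(dP_\bv/dP_0)^2\le|\Xi|^{3t}e^{d/c_3^2}.
\]

Let $\mathcal A_\bv$ be the event that some query of stage $k$ has $\|\by_{k-1}\|\le c_3$ and $\langle\by_{k-1},\bv\rangle\ge3$. The vectors $\by_{k-1}$ are determined by the answers, and $P_0$ does not depend on $\bv$. Hoeffding's inequality gives $\E_\bv P_0(\mathcal A_\bv)\le ne^{-9d/(2c_3^2)}$. By the Cauchy--Schwarz inequality,
\[
\E_\bv P_\bv(\mathcal A_\bv)\le\Big(n\,|\Xi|^{3t}e^{-7d/(2c_3^2)}\Big)^{1/2}\le e^{-d/c_3^2}
\]
for large $t$, since $t\log|\Xi|=\cO(d^{1/3}\log d)$. A union bound over the stages finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonsym}}

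\begin{proof}
Shifting a density preserves \eqref{eq:regular}, after increasing $A$. Parts 1 and 2 of Lemma~\ref{lm:key} therefore apply to the centred laws $\nu_i$. Case 2 of the proof of Theorem~\ref{thm:upper} used symmetry only to bound $B$. It shows that, with probability at least $1-3\beta/4$,
\[
\sqrt{X_t}\le Rs_\star\sqrt d+8CB/\eta\le R\,(s_\star\sqrt d+B),
\]
where $B$ is now the error of the median of means.

For large $t$ there are $k=\lceil8\log(4d/\beta)\rceil$ blocks, of size $n=\lfloor N/k\rfloor\ge t/(16k)$. The inequality of \citet{vbe} states that $\E|\sum_lz_l|^p\le2\sum_l\E|z_l|^p$ for independent centred variables and $p\in[1,2]$. By Markov's inequality, one block mean errs by more than $8\sigma n^{-(p-1)/p}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-k/8}\le\beta/(4d)$. Hence $B\le8\sigma\sqrt d\,(16k/t)^{(p-1)/p}$ with probability at least $1-\beta/4$. Substituting and squaring gives the result.
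\end{proof}

\section{Derivations for Examples \ref{ex:jump}--\ref{ex:pole}}\label{app:examples}

Let $q=\sqrt\rho$, and let $u>0$ be small. On a set at distance more than $u$ from the singular points of $q$, the Cauchy--Schwarz inequality bounds $\int(q(y\pm u)-q(y))^2dy$ by $u^2\int(q')^2$, where the second integral is over the $u$-neighbourhood of the set.

In Example~\ref{ex:jump}, $q$ is bounded and has one or two jumps. Away from them, its derivative is bounded and square integrable. The $2u$-neighbourhoods of the jumps contribute $\asymp u$ to $H^2(\rho_{\pm u},\rho)$, and the rest of the line contributes $\cO(u^2)$. So $\omega_A(u)\asymp\omega(u)\asymp u$ for large $A$.

In Examples~\ref{ex:cusp} and~\ref{ex:pole}, $q$ is even and decreasing on $(0,\infty)$. Its derivative is square integrable away from zero, and $|q'(y)|\asymp|y|^{(\gamma-3)/2}$ near zero, with the stated $\gamma\in(0,2)\setminus\{1\}$. The region $|y|>2u$ contributes at most $u^2\int_{|y|>u}(q')^2=\cO(u^\gamma)$. The region $|y|\le2u$ contributes at most $4\int_{|y|\le3u}(q(y)-q(u))^2dy=\cO(u^\gamma)$. The interval $[2u,3u]$ alone contributes $\asymp u\cdot u^2u^{\gamma-3}=u^\gamma$. Hence $\omega_A(u)\asymp\omega(u)\asymp u^\gamma$, and \eqref{eq:regular} holds for large $A$.

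\end{document}
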